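# Eigenvector-Free Error Bounds for Joint Matrix Triangularization at Generic Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint eigenvalues of commuting $d\times d$ matrices are often estimated by approximately triangularizing noisy copies of the matrices. Known linear error bounds for this estimate depend on the conditioning of the eigenvectors, and for a single matrix this is unavoidable. We show that, with two or more matrices, the dependence can be removed for almost every spectrum. Our main result bounds the eigenvalue error of any approximate triangularizer in terms of its residual, the noise level, the squared norm of the data, and a factor that depends only on the true (or, alternatively, the estimated) eigenvalues. The bound holds for all eigenvector matrices at once, with no smallness assumption and no remainder term. The factor is finite outside an algebraic hypersurface, although our estimate of its typical size is exponential in a power of $d$. To first order in the noise and the residual, the squared norm can be replaced by the norm itself, and this is optimal. The corresponding worst-case power of the norm is at least $d-1$ for one matrix, and at least $\sqrt{2d}-2$ for the eigenvalues of a generic linear combination of two.

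## 1 Introduction

Tensor decomposition [7], multidimensional harmonic retrieval [10], and polynomial system solving [6] all lead to the estimation of joint eigenvalues. In the standard model, the unobserved ground truth is a tuple $M=(M_1,\dots,M_N)$ with

$$M_n=V\,\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})\,V^{-1},\qquad V\in\mathbb R^{d\times d},\quad \Lambda\in\mathbb R^{N\times d},\tag{1}$$

and the observations are

$$\hat M_n=M_n+\sigma R_n,\qquad \|R_n\|\le 1,\tag{2}$$

with otherwise arbitrary real noise matrices. Joint triangularization looks for an orthogonal matrix $U$ with a small value of

$$\mathcal L(U)=\frac1N\sum_{n=1}^N\|\mathrm{low}(U^\top\hat M_nU)\|^2,\tag{3}$$

and estimates $\Lambda$ by $\hat\Lambda_{ni}=[U^\top \hat M_nU]_{ii}$. A cheaper alternative computes the Schur form of one linear combination of the $\hat M_n$, called a pencil [6].

Existing guarantees deteriorate when the eigenvectors are ill conditioned. Colombo and Vlassis [4] bound the distance from $U$ to an exact triangularizer a posteriori, to first order. Their estimate of the resulting constant contains $\kappa(V)^2$, and their eigenvalue bound in [5] contains $\kappa(V)^4$. The Bauer–Fike theorem for joint spectra [15] contains $\kappa(V)$, while the Henrici theorem [3] avoids it at the price of a $d$th root of the noise. The first-order bounds of He, Kressner and Plestenjak [11] involve the norms of the spectral projectors, and the tensor bounds of Evert and De Lathauwer [8] involve the smallest singular values of the factor matrices. It is also known that a reduction to one eigenvalue problem can lose much accuracy [2, 9]. This raises the question whether the dependence on $V$ belongs to the joint problem, or is only inherited from the theory of a single matrix.

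**Contributions** We show that for $N\ge2$ and almost every $\Lambda$ it does not belong to the joint problem. Theorem 1 is a global bound of the form

$$\text{eigenvalue error}\ \lesssim\ C\cdot(\text{norm of the data})^2\cdot\big(\sqrt{\mathcal L(U)}+\sigma\big).$$

It is valid for every $V$, every noise, and every $U$, however $U$ was found. The factor $C$ depends only on two rows of $\Lambda$. It may be evaluated at $\hat\Lambda$ instead, which makes the bound a posteriori. Theorem 2 shows that the optimal power of the norm in a first-order bound is exactly one. Theorem 3 shows that no power independent of $d$ suffices for pencils, for a single matrix, for collinear spectra, or for the triangularizer itself. Corollary 1 extends the main bound to the simultaneous generalized Schur decomposition, a direction proposed in [4]. To our knowledge, these are the first linear bounds for nonnormal joint eigenvalue problems that are uniform in $V$ with a power of the norm independent of $d$.

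There are two limitations. Our estimate of $C$ is exponential in a power of $d$, so the classical bounds remain preferable when $V$ is well conditioned. Also, we give no efficient algorithm for evaluating $C$ or for minimizing (3).

The proof uses the symplectic form on pairs of matrices, whose relation to joint eigenvalues is classical [14]. The idea of using a two-form to show that generic point configurations in the plane are rigid comes from Mumford's work on zero-cycles [13]. Reading off eigenvalues from a ratio of two-forms is familiar from bi-Hamiltonian systems [12], and our derivative estimates are in the spirit of tame geometry [17].

**Notation** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\kappa$ for the condition number, and $\mathrm{low}$ for the strictly lower triangular part. For tuples, $\|M\|^2=\sum_n\|M_n\|^2$, and products with a fixed matrix act on each member. If a tuple $P$ is jointly triangularizable over $\mathbb C$, as commuting tuples are, then $\mathrm{spec}\,P$ is the $N\times d$ matrix of its diagonals in a triangular form. It is defined up to the order of the columns. We put $\mathrm{dist}(\Lambda,\Lambda')=\min_\Pi\|\Lambda-\Lambda'\Pi\|$, the minimum being over permutation matrices. We identify $\mathbb R^{2\times d}$ with $\mathbb R^{2d}$ row by row, and $\partial_a$ is the derivative in the $a$th coordinate. Cubes are axis-parallel. Throughout, $d\ge2$ and

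$$\varepsilon=\sqrt N\big(\sqrt{\mathcal L(U)}+\sigma\big).$$

## 2 Perturbation of joint eigenvalues

Call $(T,M)$ *admissible* if $T\ne M$ are tuples of the same number $N\geq 2$ of complex $d\times d$ matrices, $T$ is upper triangular, and $M$ is commuting. The matrices in $T$ need not commute. For $z\in\mathbb R^{2\times d}$ define

$$C(z)=\sup\ \frac{\mathrm{dist}(\mathrm{spec}\,T,\mathrm{spec}\,M)}{(\|T\|^2+\|M\|^2)\,\|T-M\|}\ \in[0,\infty].\tag{4}$$

The supremum is over all admissible pairs such that the first two rows of $\mathrm{spec}\,T$, or those of $\mathrm{spec}\,M$, equal $z$ up to the order of the columns. For a real $N\times d$ matrix $\Lambda$, we write $C(\Lambda)$ for the value at its first two rows.

The supremum ranges over an unbounded set with arbitrarily ill-conditioned eigenvectors. Our main result is that it is nevertheless almost always finite.

**Theorem 1.** *The function $C$ depends only on $d$, is semialgebraic, and is finite outside an algebraic hypersurface. There is $K_d\le 2^{d^{c}}$, with $c$ an absolute constant, such that for every cube of side $\ell$ and every $\delta\in(0,1)$,*

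$$C(z)\le\Big(\frac{K_d}{\delta\ell}\Big)^2\quad\text{outside a fraction $\delta$ of the cube.}\tag{5}$$

*Under (1) and (2) with $N\ge2$, every orthogonal matrix $U$ obeys*

$$\mathrm{dist}(\hat\Lambda,\Lambda)\le 2\min\{C(\hat\Lambda),C(\Lambda)\}\,\big(\|\hat M\|+\sigma\sqrt N\big)^2\,\varepsilon ,\tag{6}$$

*whenever the minimum is finite.*

The exceptional set in (5) is fixed before $V$, the noise, and $U$ are chosen. The idea of the proof is as follows. If the bound failed for many spectra, we could choose counterexamples that vary smoothly with the spectrum. The derivatives of such a family define a second eigenvalue problem. It has the same eigenvalues, is computed from the matrix entries without using eigenvectors, and is perfectly conditioned.

We need three lemmas. For a $C^1$ family of tuples $P(z)$ and a matrix $Z$, put $Z\circ E=(ZE+EZ)/2$ and define the $2d\times2d$ matrix

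$$\Omega_P[Z]_{ab}=\mathrm{tr}\big((Z\circ\partial_aP_1)\,\partial_bP_2\big)-\mathrm{tr}\big((Z\circ\partial_bP_1)\,\partial_aP_2\big).\tag{7}$$

Let $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$.

**Lemma 1.** *Let $S(z)$ be a $C^1$ family of upper triangular tuples. Suppose that either $P=S$, or $S$ is commuting and $P=QSQ^*$ with $Q(z)$ unitary and $C^1$. Let $\lambda_n$ be the diagonal of $S_n$, let $D_n=\mathrm{diag}(\lambda_n,\lambda_n)$, and let $H$ be the Jacobian of $z\mapsto(\lambda_1,\lambda_2)$. Then*

$$\Omega_P[I]=H^\top JH,\qquad \Omega_P[P_n]=H^\top JD_nH.$$

*Proof.* If $P=S$, all matrices in (7) are upper triangular. The traces then involve only their diagonals, which gives the claim.

In the second case, conjugate all matrices in (7) by $Q$. Then $Z$ becomes $\tilde Z\in\{I,S_n\}$, and $\partial_aP_j$ becomes $\partial_aS_j-\mathrm{ad}_j\theta_a$, where $\theta_a=Q^*\partial_aQ$ and $\mathrm{ad}_j=[S_j,\cdot\,]$. Let $\mathcal J E=\tilde Z\circ E$. For the bilinear form $\langle E,F\rangle=\mathrm{tr}(EF)$, the operator $\mathcal J$ is symmetric and the operators $\mathrm{ad}_j$ are skew. All three commute, because $S$ is commuting.

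The terms of (7) that are linear in $\theta_b$ and free of $\theta_a$ sum to

$$\langle\mathcal J\theta_b,\ \mathrm{ad}_2\partial_aS_1-\mathrm{ad}_1\partial_aS_2\rangle=-\langle\mathcal J\theta_b,\ \partial_a[S_1,S_2]\rangle=0,$$

and likewise with $a$ and $b$ exchanged. The terms containing both $\theta_a$ and $\theta_b$ sum to

$$\langle\theta_b,\mathcal J\,\mathrm{ad}_1\mathrm{ad}_2\,\theta_a\rangle-\langle\theta_a,\mathcal J\,\mathrm{ad}_1\mathrm{ad}_2\,\theta_b\rangle=0,$$

since $\mathcal J\,\mathrm{ad}_1\mathrm{ad}_2$ is symmetric. What remains is $\Omega_S[\tilde Z]$, which is covered by the first case. $\square$

The second lemma selects counterexamples with controlled derivatives. The control is relative to the size of each quantity, so it treats large matrices and small perturbations alike.

**Lemma 2.** *Let $F\subset\mathbb R^{2d}\times\mathbb R^p$ be a closed set defined by at most $s$ polynomial equations and inequalities of degree at most $k$, with $s,k\ge2$. Let $f_1,\dots,f_r$ be polynomials of degree at most $k$. There are an open subset $O$ of the projection of $F$ to $\mathbb R^{2d}$, of full measure in that projection, and a $C^1$ map $\zeta$ on $O$ with $(z,\zeta(z))\in F$, such that the following holds. Put $g_j(z)=f_j(z,\zeta(z))$. For every $u>0$, the points of $O$ at which*

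$$|\partial_ag_j|\le u\,|g_j|\qquad\text{for all }a,j\tag{8}$$

*fails occupy a fraction at most $dr(sk)^{O(p^2)}/(u\ell)$ of any cube of side $\ell$.*

The third lemma is a version for tuples of a theorem of Sun [16].

**Lemma 3.** *If $D$ is a diagonal tuple and $A$ is a jointly triangularizable tuple of complex $q\times q$ matrices, then $\mathrm{dist}(\mathrm{spec}\,A,\mathrm{spec}\,D)\le\sqrt q\,\|A-D\|$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Let $T$ be the upper triangular part, with the diagonal, of $U^\top\hat MU$. Then $\|T-U^\top MU\|\le\varepsilon$, and both tuples have norm at most $\|\hat M\|+\sigma\sqrt N$. Hence (6) follows from (4). It remains to prove the claims about $C$.

*Step 1: bounding $N$.* Replace the members of index $n\ge3$ of $T$ and $M$ by linear combinations, using the same unitary coefficient matrix for both tuples. This preserves admissibility, the first two rows of the spectra, and the ratio in (4). The pairs $(T_n,M_n)$ lie in a space of dimension $2d^2$, so we can make all but $2d^2$ of those with $n\ge3$ vanish. After deleting or appending zeros, we may fix $N=2d^2+2$ in (4). In particular, $C$ is semialgebraic.

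*Step 2: selecting counterexamples.* Fix $\xi,\rho_0>0$. Write $M=QSQ^*$ with $Q$ unitary and $S$ upper triangular and commuting. Let $F$ consist of all $(z,T,S,Q)$ such that

- the diagonals of $T_1,T_2$ are the rows of $z$;
- $\|T-M\|\ge\rho_0$;
- the ratio in (4) is at least $\xi$.

Define $F'$ in the same way with $S_1,S_2$ in place of $T_1,T_2$. Both sets are closed. They involve $p=O(d^4)$ real variables besides $z$, and $d!+d^{O(1)}$ polynomials of bounded degree, with one inequality for each permutation in the definition of $\mathrm{dist}$.

Apply Lemma 2 to either set. Take as the $f_j$ the real and imaginary parts of the entries of $T_i$, $M_i$ and $T_i-M_i$ for $i=1,2$. We obtain $C^1$ families $T(z)$ and $M(z)$ of the two kinds in Lemma 1. Let $P$ be the family whose spectrum has first two rows $z$, and let $P'$ be the other. Put

$$E=P'-P,\qquad \rho=\|E\|,\qquad B^2=\|P\|^2+\|P'\|^2 .$$

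We will show that, at any point where (8) holds,

$$\mathrm{dist}(\mathrm{spec}\,P,\mathrm{spec}\,P')\le 40\,d^{3/2}u^2B^2\rho .\tag{9}$$

*Step 3: proof of (9).* If $8du^2B\rho>1/2$, then (9) follows from $\mathrm{dist}\le\|P\|+\|P'\|\le\sqrt2B$. So assume $8du^2B\rho\le1/2$.

By (8), for $i=1,2$ we have $\|\partial_aP_i\|,\|\partial_aP'_i\|\le uB$ and $\|\partial_aE_i\|\le u\rho$. Changing one factor at a time in (7) gives, for any $Z$ and $Z'$,

$$\|\Omega_{P'}[Z']-\Omega_P[Z]\|\le4du^2\big(B^2\|Z'-Z\|_2+2B\rho\|Z\|_2\big).\tag{10}$$

For $P$ the Jacobian in Lemma 1 is the identity, so $\Omega_P[I]=J$ and $\Omega_P[P_n]=JD_n$. By (10), the matrix $W=\Omega_{P'}[I]$ satisfies $\|W-J\|\le8du^2B\rho\le1/2$. It is therefore invertible, with $\|W^{-1}\|_2\le2$.

Lemma 1 for $P'$ gives $W=H^\top JH$, so $H$ is invertible, and

$$A_n:=W^{-1}\Omega_{P'}[P'_n]=H^{-1}D'_nH .$$

Here $D'_n$ is the diagonal matrix of Lemma 1 for $P'$. Thus $A$ is jointly diagonalizable, and its spectrum is that of $P'$ with every column repeated twice. Moreover,

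$$A_n-D_n=W^{-1}\big(\Omega_{P'}[P_n']-JD_n-(W-J)D_n\big).$$

Using (10) and $\|D_n\|_2\le\|P_n\|$, we get

$$\|A_n-D_n\|\le8du^2\big(B^2\|E_n\|+4B\rho\|P_n\|\big),\qquad\text{so}\qquad\|A-D\|\le40du^2B^2\rho .$$

Now apply Lemma 3 with $q=2d$. Repeating every column twice multiplies $\mathrm{dist}$ by $\sqrt2$. Indeed, a matching of the repeated lists defines a doubly stochastic $d\times d$ matrix, which by Birkhoff's theorem costs at least as much as the best permutation. This proves (9).

*Step 4: measure.* Choose $u$ with $41d^{3/2}u^2=\xi$. Then (9) contradicts the definition of $F$ and $F'$, so (8) fails at every point of $O$. By Lemma 2, the projections of $F$ and $F'$ occupy a fraction at most $2^{d^{O(1)}}/(\ell\sqrt\xi)$ of any cube of side $\ell$.

This bound does not depend on $\rho_0$, and the projections increase as $\rho_0\downarrow0$. Their union, taken also over the $d!$ column orders, contains $\{C>\xi\}$. Hence $\{C>\xi\}$ occupies a fraction at most $K_d/(\ell\sqrt\xi)$, which is (5). Finally, $\{C=\infty\}$ is a null semialgebraic set, so it lies in an algebraic hypersurface. $\square$

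With $C(\hat\Lambda)$, the right-hand side of (6) involves only observed quantities and $\sigma$. By Step 1, the factor can in principle be evaluated by quantifier elimination. With $C(\Lambda)$, the bound is a guarantee for any global minimizer of (3), since such a minimizer has $\mathcal L(U)\le\sigma^2$.

The theorem also describes clusters. Suppose that the data have bounded norm and the spectrum is drawn from a cube of small side $\ell$. With probability $1-\delta$, the error is amplified by at most $O_{d,\delta}(\ell^{-2})$. For a single matrix the amplification can be of order $\ell^{-(d-1)}$, by rescaling Theorem 3 below.

The bound extends to the simultaneous generalized Schur decomposition [7] of a tensor with at least three slices. The conditioning of one slice then replaces that of the factor matrices.

**Corollary 1.** *Let $Y_n=A\,\mathrm{diag}(c_n)\,\tilde A^\top$ for $n=0,\dots,N$, with $N\ge2$, $A,\tilde A\in\mathbb R^{d\times d}$ and $c_n\in\mathbb R^d$. Let $Q,Z$ be orthogonal, and let $W=(W_0,\dots,W_N)$ be real and upper triangular with $W_0$ invertible. Put*

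$$\nu=\|W\|\,\|W_0^{-1}\|_2,\qquad\eta=\|Q^\top YZ-W\|\,\|W_0^{-1}\|_2 .$$

*If $\eta\le1/2$, then $\Lambda_{ni}=c_{ni}/c_{0i}$ and $\hat\Lambda_{ni}=[W_n]_{ii}/[W_0]_{ii}$, for $n\ge1$, obey*

$$\mathrm{dist}(\hat\Lambda,\Lambda)\le40\min\{C(\hat\Lambda),C(\Lambda)\}\,\nu^3\eta$$

*whenever the minimum is finite.*

*Proof.* Put $F_n=Q^\top Y_nZ-W_n$. The matrix $W_0+F_0$ is invertible, with inverse of spectral norm at most $2\|W_0^{-1}\|_2$. The matrices $M_n=Q^\top Y_nY_0^{-1}Q$ commute and have spectrum $\Lambda$. The matrices $T_n=W_nW_0^{-1}$ are upper triangular and have spectrum $\hat\Lambda$. We have $\|T\|\le\nu$ and

$$M_n-T_n=(F_n-T_nF_0)(W_0+F_0)^{-1}.$$

Since $\nu\ge1$, this gives $\|M-T\|\le4\nu\eta$ and $\|M\|\le3\nu$. Apply (4). $\square$

When $W$ is the triangular part of the rotated noisy slices, $\|Q^\top YZ-W\|$ is at most the norm of the residual plus the norm of the noise.

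For bounds of first order, as in [4, 11], the power of the norm can be determined exactly.

**Theorem 2.** *Let $N\ge2$. For almost every $\Lambda\in\mathbb R^{N\times d}$ there is $C_1(\Lambda)<\infty$ such that, for every $V$,*

$$\mathrm{dist}(\hat\Lambda,\Lambda)\le C_1(\Lambda)\,\|M\|\,\varepsilon+O(\varepsilon^2)\qquad\text{as }\varepsilon\to0.\tag{11}$$

*The remainder may depend on $M$, but not on the noise or on $U$. For no $\Lambda$ with distinct columns can $\|M\|$ be replaced by $(1+\|M\|)^{\gamma}$ with $\gamma<1$.*

The proof is in Appendix B. It also gives a constant polynomial in $d$ when $N=2$, the eigenvectors are polynomial functions of the spectrum of polynomial degree, and their order is fixed.

## 3 Examples

We now construct ground truths that show which features of Theorem 1 are necessary. Let $\Lambda$ have distinct columns. Let $m$ be the least degree such that polynomials of degree at most $m$ interpolate arbitrary values on these columns. Then $\binom{m+N}{N}\ge d$. In particular $m\ge\sqrt{2d}-2$ when $N=2$, and $m=d-1$ when the columns are collinear.

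**Theorem 3.** *Let $\Lambda$ have distinct columns and let $t\ge1$.*

*(a) (Pencils.) There are $V$ with $\|M\|\le t\|\Lambda\|$, and $R$ with $\|R\|=1$, such that the following holds. Take $R_n=\gamma_nR$ for a unit vector $\gamma$, and let $\beta^\top\Lambda$ have distinct entries. If $\sigma t^m$ is below a positive constant depending only on $\Lambda$ and $\beta$, then some eigenvalue of $\sum_n\beta_n\hat M_n$ is at distance at least $|\beta^\top\gamma|\,\sigma t^m/(2d)$ from every entry of $\beta^\top\Lambda$.*

*(b) (One matrix, or collinear spectra.) If $\Lambda=\gamma x^\top$, which includes the case $N=1$, then under the conditions of (a) with $\beta=\gamma$ there is $U$ with $\mathcal L(U)=0$ and $\mathrm{dist}(\hat\Lambda,\Lambda)\ge\sigma t^{d-1}/(2d)$.*

*(c) (Triangularizers.) Let $q$ be the largest integer with $\binom{q+N}{N}\le d-1$. For almost every $\Lambda$, there are $V$ with $\|M\|\le t\|\Lambda\|$, noise of level $\sigma=O_\Lambda(t^{-q})$, and $U$ with $\mathcal L(U)=0$, such that the first column of $U$ makes an angle of at least $\pi/4$ with every joint eigenvector of $M$.*

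*Proof.* Let $\mathcal F_j\subset\mathbb R^d$ consist of the value vectors, on the columns of $\Lambda$, of polynomials of degree at most $j$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal F_j\ominus\mathcal F_{j-1}$, where $\mathcal F_{-1}=0$, and put

$$V_t=\sum_{j=0}^mt^j\,\Pi_j .$$

The matrix $\Delta_n=\mathrm{diag}(\Lambda_{n1},\dots,\Lambda_{nd})$ is symmetric and maps $\mathcal F_j$ into $\mathcal F_{j+1}$, so it is block tridiagonal in this decomposition. Conjugating it by $V_t$ or $V_t^{-1}$ therefore increases its norm by a factor of at most $t$, although $\kappa(V_t)=t^m$.

(a) Take $V=V_t$ and $R=\mathbf 1g^\top/\sqrt d$, where $\mathbf 1$ is the vector of ones and $g$ is a unit vector in the range of $\Pi_m$. Then $V^{-1}RV=t^mR$. The pencil is thus similar to $\mathrm{diag}(\beta^\top\Lambda)+\tau R$ with $\tau=\sigma t^m\beta^\top\gamma$. Its $i$th eigenvalue moves by $\tau R_{ii}+O(\tau^2)$, uniformly in $t$, and $|R_{ii}|\ge1/d$ for some $i$.

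(b) All the $\hat M_n$ are now multiples of one matrix. Its eigenvalues are real and distinct when $\sigma t^{d-1}$ is small. Take its Schur vectors as $U$ and apply (a).

(c) Build $\mathcal F_j$, $V_t$ and $\Delta_n$ from the first $d-1$ columns, and let $\mu$ be the last column. For almost every $\Lambda$, no nonzero polynomial of degree at most $q$ vanishes on the first $d-1$ columns. So there is a vector $w$ whose inner product with the value vector of any such polynomial is the value of that polynomial at $\mu$. Then $w^\top\mathbf 1=1$ and $(\Delta_n-\mu_n)w\perp\mathcal F_{q-1}$.

Put $A_n=V_t^{-1}\Delta_nV_t$ and $v=V_t^{-1}w/\|V_t^{-1}w\|$. Since $\|V_t^{-1}w\|\ge\|\Pi_0w\|=(d-1)^{-1/2}$, we have $\|(A_n-\mu_n)v\|=O_\Lambda(t^{-q})$. Take

$$M_n=\begin{pmatrix}\mu_n&0\\0&A_n\end{pmatrix},\qquad\hat M_n=\begin{pmatrix}\mu_n&0\\(\mu_n-A_n)v&A_n\end{pmatrix}.$$

The tuple $\hat M$ is similar to $M$ and has the joint eigenvector $(1,v)/\sqrt2$, which we take as the first column of an exact triangularizer of $\hat M$. Every joint eigenvector of $M$ is parallel or orthogonal to the first coordinate vector, which gives the angle bound. $\square$

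For a concrete comparison, let $N=2$ and $d\ge7$, so that $m\ge3$, and let $\Lambda$ be generic. In (a), take $\sigma$ to be a small fixed multiple of $t^{-m}$ and let $t\to\infty$. The error of a generic pencil stays bounded away from zero. By Theorem 1, the error of every $U$ with $\mathcal L(U)=O(\sigma^2)$ is $O(t^{2-m})$, which tends to zero.

Part (b) shows that $C=\infty$ at such collinear spectra when $d\ge4$, so an exceptional set is needed. Part (c), with $q\ge3$, shows that Theorem 1 cannot be obtained by first bounding the distance from $U$ to an exact triangularizer.

## 4 Conclusions

For two or more commuting matrices with a generic spectrum, a small triangularization residual controls the eigenvalue error through the spectrum and the norm of the data alone. The conditioning of the eigenvectors plays no separate role. This gives a worst-case reason to triangularize the matrices jointly rather than through a pencil.

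Three questions remain open. We do not know the true growth of $C$ with $d$, or whether $C$ can be estimated efficiently. We also do not know whether the power two in the global bound (6) can be lowered to the first-order value one.

## A Proofs of Lemmas 2 and 3

We first show that an algebraic function rarely has a large logarithmic derivative.

**Lemma 4.** *Let $f$ be a real $C^1$ function on an open subset of $\mathbb R$. Suppose that $\Phi(x,f(x))=0$ for a nonzero real polynomial $\Phi$ of degree at most $h$, where $h\ge2$. Then the set where $|f'|>u|f|$ has measure at most $16h^5/u$.*

*Proof.* We may assume that $\Phi$ is squarefree. Write $\Phi=\sum_jp_j(x)y^j$. From the set in question we discard

- the countably many points where $f=0$;
- the finitely many abscissas of singular points of the curve $\Phi=0$;
- the points within $4h/u$ of the real part of a complex zero of some nonzero $p_j$.

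There are at most $h^2$ such zeros, so the discarded set has measure at most $8h^3/u$. At the remaining points, $|p_j'/p_j|\le u/4$ for every nonzero $p_j$.

The nonzero terms $p_jf^j$ sum to zero, so the two largest in modulus are within a factor $h$ of each other. Hence, for some $i<j$, the function $\psi=\log|p_jf^{j-i}/p_i|$ satisfies

$$|\psi|\le\log h,\qquad|\psi'|\ge u/2 .$$

Fix $i<j$, and count such points with $\psi(x)=b$. For each of them, $(x,f(x))$ lies on the curve $p_j^2y^{2(j-i)}=e^{2b}p_i^2$, which has degree at most $2h$. Exactly one component of $\Phi=0$ passes through $(x,f(x))$. That component is not shared with the second curve, since otherwise $\psi$ would be constant near $x$. By Bézout's theorem there are at most $2h^2$ such points.

By the area formula, the pair $(i,j)$ accounts for measure at most $(2/u)(2\log h)(2h^2)$. There are at most $h^2$ pairs, and $8h^3+8h^4\log h\le16h^5$. $\square$

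*Proof of Lemma 2.* Almost every point of $\mathbb R^p$ has a unique nearest point in a given nonempty closed set. By Fubini's theorem, there is $\zeta_0$ that has a unique nearest point $\zeta(z)$ in the fiber $F_z$ for almost every $z$ in the projection of $F$. The map $\zeta$ is semialgebraic, so it is $C^1$ on an open set $O$ of full measure in the projection.

Restrict $g_j$ to a line parallel to a coordinate axis. Its graph is defined by the formula

$$\exists\zeta\ \forall\zeta':\quad\zeta\in F_z,\quad y=f_j(z,\zeta),\quad\big(\zeta'\in F_z\Rightarrow\zeta'=\zeta\ \text{ or }\ \|\zeta'-\zeta_0\|>\|\zeta-\zeta_0\|\big).$$

We use effective quantifier elimination [1, Theorem 14.16]. A formula with two free variables and two blocks of $p$ quantified variables, involving $O(s)$ polynomials of degree at most $k$, is equivalent to a quantifier-free formula involving $(sk)^{O(p^2)}$ polynomials of degree $k^{O(p^2)}$. These bounds do not depend on the coefficients.

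A graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials in such a description. Lemma 4 therefore applies on every line with $h=(sk)^{O(p^2)}$. Integrate over the lines that meet the cube, and sum over the $2d$ directions and the $r$ functions. $\square$

*Proof of Lemma 3.* Choose a unitary $Q$ such that every $Q^*A_nQ$ is upper triangular, and let $\Theta_n$ be the diagonal part. The matrix $X=Q^*D_nQ$ is normal. Pairing $XX^*-X^*X=0$ with $\mathrm{diag}(1,\dots,q)$ gives

$$\sum_{i<j}(j-i)|X_{ij}|^2=\sum_{i>j}(i-j)|X_{ij}|^2 .$$

So the squared norm of the strictly upper part of $X$ is at most $(q-1)\|\mathrm{low}X\|^2$. On and below the diagonal, $X-\Theta_n$ agrees with $Q^*(D_n-A_n)Q$. Hence $\|X-\Theta_n\|^2\le q\|A_n-D_n\|^2$. Finally,

$$\sum_n\|Q^*D_nQ-\Theta_n\|^2=\sum_{i,j}|Q_{ij}|^2\sum_n\big|[D_n]_{ii}-[\Theta_n]_{jj}\big|^2 .$$

The matrix $(|Q_{ij}|^2)$ is doubly stochastic, so by Birkhoff's theorem this sum is at least $\mathrm{dist}(\mathrm{spec}\,A,\mathrm{spec}\,D)^2$. $\square$

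## B Proof of Theorem 2

The proof has three steps: a linear inequality for generic pairs, a reduction of (11) to that inequality, and a lower bound.

*A linear inequality.* We claim that for almost every $z$ there is $\xi<\infty$ such that

$$\|\mathrm{diag}\,G\|\le\xi\,\|S\|\,\|G+[X,S]\|\tag{12}$$

for every real commuting upper triangular pair $S$ with diagonals $z$, every real upper triangular pair $G$, and every real matrix $X$.

Fix $\xi$. After rescaling $G$ and $X$, any violation of (12) gives a point of the closed set defined by $\|\mathrm{diag}\,G\|=1$ and $\xi\|S\|\,\|G+[X,S]\|\le1$. Apply Lemma 2 to this set, taking the entries of $S$ as the $f_j$. For $E=G+[X,S]$,

$$\mathrm{tr}(E_1\partial_aS_2-E_2\partial_aS_1)=\mathrm{tr}(G_1\partial_aS_2-G_2\partial_aS_1)+\mathrm{tr}\big(X\,\partial_a[S_1,S_2]\big).$$

The last term vanishes. The preceding term is, up to sign, one diagonal entry of $G_1$ or $G_2$, and each such entry occurs for one value of $a$. Where (8) holds, we therefore have

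$$\|\mathrm{diag}\,G\|\le\sqrt{2d}\,u\,\|S\|\,\|E\|.\tag{13}$$

For $u=\xi/(2\sqrt d)$ this is a contradiction. So the set of $z$ where (12) fails occupies a fraction $O_d(1/(\xi\ell))$ of any cube of side $\ell$. Letting $\xi\to\infty$ proves the claim.

*Linearization.* Almost every $\Lambda$ has distinct columns and satisfies the claim for each pair of rows $(1,n)$ and each column order. The exact triangularizers of $M$ then form a finite set. By compactness, $U$ approaches this set as $\varepsilon\to0$. Write $U=U_\circ e^X$, with $U_\circ$ an exact triangularizer and $X$ small and skew-symmetric.

Put $S=U_\circ^\top MU_\circ$. Let $T$ be the upper triangular part of $U^\top\hat MU$, and let $G=T-S$. Then

$$\varepsilon\ge\|T-e^{-X}Se^X\|=\|G+[X,S]\|+O(\|X\|^2).$$

The linear map $(G,X)\mapsto G+[X,S]$ is injective on upper triangular $G$ and skew-symmetric $X$. Indeed, if $X_{ij}\ne0$ with $i-j>0$ maximal, then $[X,S_n]_{ij}=X_{ij}([S_n]_{jj}-[S_n]_{ii})$, which is nonzero for some $n$.

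It follows that $\|X\|=O(\varepsilon)$ and $\|G+[X,S]\|\le\varepsilon+O(\varepsilon^2)$. Since $\mathrm{dist}(\hat\Lambda,\Lambda)\le\|\mathrm{diag}\,G\|$, applying (12) to the pairs $(S_1,S_n)$ gives (11).

*Optimality.* Let $M_n$ be diagonal except for the leading block

$$\Lambda_{n1}I+(\Lambda_{n2}-\Lambda_{n1})\begin{pmatrix}0&t\\0&1\end{pmatrix}.$$

Then $\|M\|=O_\Lambda(t)$ for $t\ge1$. Put a small number $\eta$ in the lower left corner of the displayed $2\times2$ matrix. The tuple remains real and jointly diagonalizable, so $\mathcal L(U)=0$ for some $U$, and $\sigma=O_\Lambda(\eta)$. The eigenvalues $0$ and $1$ of that matrix move by $t\eta(1+o(1))$ as $\eta\to0$. Letting $t\to\infty$ excludes every power below one. $\square$

**Remark.** Let $N=2$. Suppose that the entries of $V$ are polynomials of degree at most $k$ in $\Lambda$, with $k\ge1$ and $\det V\not\equiv0$, as for multivariate Vandermonde matrices and their adjugates. Let $U_\circ$ be the orthogonal factor in the QR factorization of $V$.

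The Cholesky formulas show that the squared entries of $S=U_\circ^\top MU_\circ$ are rational in $\Lambda$, of degree $(dk)^{O(1)}$. Lemma 4 then applies directly to this family, without any selection. By (13), outside a fraction $\delta$ of any cube of side $\ell$, the bound (11) holds for $U\to U_\circ$ with $C_1=(dk)^{O(1)}/(\delta\ell)$.
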